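# Necessary and Sufficient Conditions for Almost Sure Convergence of the Regularization SAA Scheme for Analytic Stochastic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

Almost sure convergence of sample average approximation (SAA) for a stochastic mathematical program with complementarity constraints (SMPCC) is usually derived from a constraint qualification. We characterize it for problems on a compact box with analytic expected data, when the regularization parameter is zero or decays like a rational power of the sample size $N$. First, let the integrands be finite combinations of analytic functions whose random coefficients have finite variance and a spread-out law. Then convergence of feasible sets, of optimal solutions, and of Karush-Kuhn-Tucker points are each equivalent to a deterministic test: the bad normalized sampling errors must locally have area $o(1/N)$ in almost every axis-parallel plane. Second, for Hölder continuous noise with nondegenerate covariance, we attach to each feasible point the set of directions in which a degree class vanishes. The feasible sets converge in probability exactly when this set always has codimension at least one. They converge almost surely if it also has codimension at least three at isolated feasible points. For three or more random constraints in slack form, no weaker condition on the expected data works for all such noises. Finally, we give an exact criterion for each individual noise of this kind that is smooth and has spread-out Taylor coefficients.

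## 1. Introduction

We study the SMPCC

$$
\begin{aligned}
\min\quad&\mathbb E[f(z,\xi)]\\
\text{s.t.}\quad&\mathbb E[g(z,\xi)]\le0,\qquad \mathbb E[h(z,\xi)]=0,\\
&0\le\mathbb E[G(z,\xi)]\perp\mathbb E[H(z,\xi)]\ge0,
\end{aligned}\tag{1}
$$

where $z\in\mathbb R^n$ and $\xi$ is a random vector. Let $\xi^1,\xi^2,\ldots$ be independent copies of $\xi$, and let a hat denote the average over the first $N$ of them. The regularization SAA scheme solves

$$
\begin{aligned}
\min\quad&\hat f^N(z)\\
\text{s.t.}\quad&\hat g^N(z)\le0,\qquad \hat h^N(z)=0,\\
&\hat G^N(z)\ge0,\quad \hat H^N(z)\ge0,\quad \hat G_i^N(z)\hat H_i^N(z)\le t_N\ \text{ for all } i.
\end{aligned}\tag{2}
$$

For $t_N=0$ this is the sample-path method of Birbil et al. [1]. The relaxation $t_N>0$ is due to Scholtes [2] and was combined with sampling by Meng and Xu [3] and by Li, Zhang, and Xia [4]. The latter authors obtain almost sure convergence of the feasible sets and optimal solutions of (2) under MPCC-LICQ. Under MPCC-MFCQ they show that limits of Karush-Kuhn-Tucker (KKT) points are C-stationary.

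Such results, like their counterparts in general SAA theory [5, 6], combine a uniform law of large numbers with a condition that makes the problem stable under every small perturbation. Without such a condition SAA may fail, and Lew et al. [7] repair it by enlarging the constraints. To our knowledge, no necessary and sufficient condition for almost sure convergence of the scheme itself is available. The natural candidates are wrong. Convergence in probability is too weak, even for linear problems with Gaussian data (Example 1). Stability under all small perturbations is too strong, and so is summability of the failure probabilities (Example 2).

The reason is that the accumulated sampling error is a random walk. It keeps returning close to sets of codimension at most two, and it eventually stays away from sets of codimension three. We turn this observation into three theorems. All of them concern problems on a compact box with analytic expected data and $t_N=t_1N^{-\theta}$, where $t_1\ge0$ and $\theta>0$ is rational.

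Theorem 11 treats integrands that are finite combinations of analytic functions with square integrable, spread-out coefficients. It gives one necessary and sufficient test for the convergence of feasible sets, the convergence of optimal solutions, the convergence of KKT points to a stationary set, and the existence of KKT points tending to a given point. No constraint qualification is assumed. The test is decidable for rational polynomial data, and convergence always comes with a polynomial rate.

Theorem 17 allows infinite-dimensional Hölder noise with nondegenerate covariance and needs no density. It gives a constraint qualification for almost sure convergence of the feasible sets. For at least three random constraints written in slack form, this qualification is the weakest possible. Theorem 19 gives an exact criterion for each such noise that is smooth and has spread-out Taylor coefficients at the isolated feasible points.

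The role of dimension two for random walks is classical [8, 9], and our test is a relative of Wiener's test for lattice walks [10]. The link between robust solvability and the extension of sphere-valued maps is also classical; see Franek and Krčál [11], who exploit the special role of one or two equations. Here the random walk reduces any number of equations to that special case.

Section 2 collects the assumptions and tools. Sections 3, 4, and 5 prove the three theorems, and Section 6 presents the examples.

## 2. Preliminaries

Closed and open Euclidean balls are written $\mathbb B(x,\delta)$ and $\mathbb B^\circ(x,\delta)$. We put $\operatorname{dist}(x,\emptyset)=\infty$, $\dim\emptyset=-\infty$, and $I_k=\{N:2^k\le N<2^{k+1}\}$. The constant $C$ may change from line to line. For the stationarity concepts and constraint qualifications of MPCC we refer to [4, 12].

The feasible sets of (1) and (2) are $Z_0$ and $Z_N$, and $Z_N\to Z_0$ refers to the Hausdorff distance $d_H$. We always assume that $Z_0\ne\emptyset$, that $g$ includes deterministic bounds confining $z$ to a compact box, and that

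$$
t_N=\tau(s_N),\qquad s_N=N^{-1/2},\qquad \tau(s)=t_1s^{2\theta},\qquad t_1\ge0,\quad 0<\theta\in\mathbb Q .
$$

*Definable* means globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes, and it is closed under first-order definitions. We use the following facts; see [13, 14] for (D1)–(D4) and [15, Chapters 3 and 5] for (D5).

**(D1)** Definable sets have cylindrical cell decompositions on whose cells given definable maps are continuous. Definable families of nonempty sets have definable selections. A definable set has the dimension of its closure, and it has positive measure only if it has interior. Its dimension is at least $j$ exactly when its projection onto some $j$ coordinates has interior.

**(D2)** As $s\downarrow0$, a definable function of $s$ is either eventually zero or asymptotic to $as^r$ with $a\ne0$ and $r\in\mathbb Q$.

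**(D3)** If $\varphi_1,\varphi_2$ are continuous and definable on a compact set and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|^a\le C|\varphi_1|$ for some integer $a\geq 1$. In particular, continuous definable maps on compact sets are Hölder continuous.

**(D4)** A definable family of pairs of sets is definably trivial over each cell of some finite decomposition of the parameter space. A compact definable pair $(F,F')$ is definably homeomorphic to a finite simplicial pair. Consequently, continuous definable functions extend definably from $F'$ to $F$, and $F\times[0,1]$ retracts definably onto $(F\times\{0\})\cup(F'\times[0,1])$.

**(D5)** In a definable family of sets of dimension at most $j$, the part of each set in $\mathbb B(0,R)$ is covered by $C(R/\delta)^j$ balls of radius $\delta\le R$. The constant depends only on the family.

**Lemma 1.** *Let $b:\mathbb R^j\times(0,1]\to[0,\infty)$ be definable, with $b(y,s)\to0$ as $s\downarrow0$ for almost every $y$. Then the definable set*

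$$
E=\operatorname{cl}\Big\{y:\limsup_{(y',s)\to(y,0)}b(y',s)>0\Big\}
$$

*has empty interior.*

*Proof.* Otherwise, by (D1), the upper limit exceeds some $a>0$ on a nonempty open set $O$. The definable sets $\{y\in O:b(y,s)\le a\text{ for all }s<1/r\}$, $r\in\mathbb N$, cover almost all of $O$. One of them therefore has an interior point. At that point the upper limit is at most $a$, a contradiction. ∎

*Definition 2.* A random vector in $\mathbb R^d$ is *spread out* if some convolution power of its law has a nonzero absolutely continuous part.

Section 3 uses the following model.

*Assumption 3.* The integrands have the form

$$
(f,g,h,G,H)(z,\xi)=\Psi_0(z)+\sum_{i=1}^d\eta_i(\xi)\Psi_i(z),
$$

where the $\Psi_i$ are analytic near the box, $d\ge2$, and $\eta$ is centered, square integrable, and spread out.

The requirement $d\ge2$ is harmless, since we may add a dummy coefficient with $\Psi_i=0$. The assumption covers, for instance, polynomials in $z$ with square integrable coefficients that are analytic on a connected open set on which $\xi$ has a density. Indeed, after linear dependences among the $\eta_i$ are removed, the map $(\xi^1,\ldots,\xi^d)\mapsto\sum_j\eta(\xi^j)$ is a submersion almost everywhere.

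Sections 4 and 5 use the *slack form* of the constraints. Introduce a slack variable, with a large bound, for every random component of $g$, $G$, and $H$, and let $x$ consist of $z$ and the slacks. The constraints of (1) and (2) become

$$
c(x)=0,\quad x\in X_0,\qquad\text{and}\qquad c(x)+\frac1N\sum_{i=1}^N\nu(x,\xi^i)=0,\quad x\in X_{t_N}.\tag{3}
$$

Here $c(x)\in\mathbb R^\ell$ is the expectation of the $\ell\geq 1$ random equations, and $\nu$ is the centered noise. The set $X_t$ collects the deterministic constraints, including the relaxed complementarity conditions. In those sections $Z_0$ and $Z_N$ denote the solution sets of (3). They are graphs over the original feasible sets, so under a uniform law of large numbers their convergence is equivalent to that of the original sets.

*Assumption 4.* The sets $X_t$ increase with $t$, the set $\{(x,t):0\le t\le t_1,\ x\in X_t\}$ is compact and definable, and $c$ is continuous and definable on $X_{t_1}$.

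This holds whenever the expected constraint functions of (1) are analytic near the box.

*Definition 5.* A centered, square integrable noise $\nu$ is *admissible* if the following hold.

1. $\|\nu(x,\xi)-\nu(x',\xi)\|\le\kappa(\xi)\|x-x'\|^\gamma$ on $X_{t_1}$, with $\gamma>0$ and $\mathbb E\kappa^2<\infty$.
2. The covariance of $\nu(x,\xi)$ is nonsingular for every $x\in Z_0$.
3. Every neighborhood of a nonisolated point of $Z_0$ contains three points of $Z_0$ at which the values of $\nu$ have nonsingular joint covariance.

For admissible noise, the uniform law of large numbers [6] and compactness give

$$
\sup_{x\in Z_N}\operatorname{dist}(x,Z_0)\to0\quad\text{w.p.1},\tag{4}
$$

where a supremum over the empty set is $0$. Put $W_N(x)=N^{-1/2}\sum_{i\le N}\nu(x,\xi^i)$. The functions $\nu(x,\cdot)-\nu(\bar x,\cdot)$ with $\|x-\bar x\|\le\varepsilon$ have envelope $\kappa\varepsilon^\gamma$, and their bracketing numbers are polynomial in the inverse relative accuracy. The maximal inequality [16, Corollary 19.35] therefore bounds $\mathbb E\sup_x\|W_N(x)-W_N(\bar x)\|$ by $C\varepsilon^\gamma$. Doob's inequality then gives

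$$
P\Big\{\max_{N\in I_k}\ \sup_{\|x-\bar x\|\le\varepsilon}\|W_N(x)-W_N(\bar x)\|\ge\delta\Big\}\le\frac{C\varepsilon^\gamma}{\delta}.\tag{5}
$$

We end with three lemmas on random walks. Let $S_N$ be the sum of $N$ independent copies of a centered, square integrable vector $\eta\in\mathbb R^d$, and let $W_N=S_N/\sqrt N$. For $i<j$, let $\pi_{ij}:\mathbb R^d\to\mathbb R^{d-2}$ delete coordinates $i$ and $j$. The *$(i,j)$-slice* of a set $A$ over $y$ is $A\cap\pi_{ij}^{-1}(y)$. When $d=2$, the only slice is $A$ itself.

**Lemma 6.** *Let $\eta$ be spread out and $d\ge2$. There are constants $C,a>0$ such that the following hold for Borel sets $A$.*

*(a) $P\{W_N\in A\}\le C\operatorname{vol}A+Ce^{-aN}$.*

*(b) For each $R$ there is $a_R>0$ such that $P\{W_N\in A\}\ge a_R\operatorname{vol}A$ for all large $N$ and all $A\subseteq\mathbb B(0,R)$.*

*(c) If, for some $i<j$, all $(i,j)$-slices of $A$ have area at most $1$, then $P\{S_N\in A\}\le C/N$.*

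*Proof.* We use the classical splitting argument. The convolution of two bounded integrable functions is continuous. Hence, for some $r$, the law of $S_r$ dominates $\varrho$ times the uniform law on a cube, where $0<\varrho<1$. Thus $S_N$ has the law of $U_1+\cdots+U_B+V_N$. Here $B$ is binomial with parameters $\lfloor N/r\rfloor$ and $\varrho$, and the $U_i$ are independent, uniform on a centered cube, and independent of $(B,V_N)$.

We have $P\{B<aN\}\le Ce^{-aN}$ for small $a$, and $\mathbb E\|V_N\|^2\le\mathbb E\|S_N\|^2\le CN$. Condition on $(B,V_N)$ with $B\ge aN$. The coordinates of $U_1+\cdots+U_B$ are independent, with densities at most $C/\sqrt N$. This gives (a), and with Fubini's theorem it gives (c). By the local limit theorem, for each fixed $R'$ and large $N$ these densities are at least a positive multiple of $1/\sqrt N$ on $[-R'\sqrt N,R'\sqrt N]$. Since $V_N/\sqrt N$ is tight, (b) follows. ∎

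**Lemma 7.** *Let $\eta$ be spread out, $d\ge2$, and let $A_N\subseteq\mathbb B(0,R)$ be Borel sets. Suppose there are $i<j$, $a>0$, and a nonempty open set $O\subseteq\mathbb R^{d-2}$ such that, for large $N$, every $(i,j)$-slice of $A_N$ over $O$ has area at least $a/N$. Then $W_N\in A_N$ infinitely often w.p.1.*

*Proof.* We may take $a\le1$. Discard the slices not over $O$, and cut each remaining slice by a half-plane $w_i\le\text{const}$ so that its area is exactly $a/N$. The least such constant is measurable in $y$.

Let $E_N=\{W_N\in A_N\}$ for the trimmed sets and large $N$. By Lemma 6(a) and (b), $P(E_N)$ is of exact order $1/N$. All slices of any translate of $\sqrt{N'}A_{N'}$ have area at most $1$. Lemma 6(c) therefore gives

$$
P(E_N\cap E_{N'})\le\frac{C}{N(N'-N)},\qquad N<N'.
$$

So $\sum_{N\le M}P(E_N)$ is of order $\log M$, while $\sum_{N,N'\le M}P(E_N\cap E_{N'})\le C\log^2M$. By the Kochen-Stone lemma [17], the probability that infinitely many $E_N$ occur is at least the upper limit of the square of the first sum divided by the second. This is positive, and the Hewitt-Savage zero-one law makes it one. ∎

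For $\Sigma\subseteq\mathbb R^d$ and $0<\omega<1$, define the compact set

$$
\Gamma(\Sigma,\omega)=\{w:\|w\|\le1/\omega,\ \operatorname{dist}(w,\Sigma)\ge\omega^{d+1}\}.
$$

**Lemma 8.** *Let $\eta$ have nonsingular covariance, and let $\Sigma$ range over a definable family of sets of dimension at most $d-3$. If $\omega^{d+1}\ge2^{-k/2}$, then*

$$
P\{W_N\notin\Gamma(\Sigma,\omega)\text{ for some }N\in I_k\}\le C\omega .
$$

*Proof.* By Kolmogorov's inequality, $\max_{N\in I_k}\|W_N\|>1/\omega$ has probability $O(\omega^2)$. So we may assume $\Sigma\neq\emptyset$. Put $\delta=\omega^{d+1}$ and $J=\lfloor\delta^22^k\rfloor\ge\delta^22^{k-1}$. Let $T$ be the first $N\in I_k$ with $\|W_N\|\le1/\omega$ and $\operatorname{dist}(W_N,\Sigma)<\delta$, and let $T=\infty$ if there is none. If $T<\infty$ and $1\le j\le J$, then

$$
\|W_{T+j}-W_T\|\le2^{-k/2}\|S_{T+j}-S_T\|+\delta^2/\omega .
$$

By Chebyshev's inequality, the right side is at most $C_1\delta$ with conditional probability at least $1/2$. In that case $W_{T+j}$ lies in the $(C_1+1)\delta$-neighborhood $V$ of $\Sigma\cap\mathbb B(0,2/\omega)$.

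By (D5), $V$ is covered by $C(\omega\delta)^{3-d}$ balls of radius $\delta$. Esseen's inequality [18] states that $\sup_xP\{\|S_N-x\|\le1\}\le CN^{-d/2}$. For $N\ge2^k$ we have $\delta\sqrt N\ge1$, so each ball contains $W_N$ with probability at most $C\delta^d$. Counting visits to $V$ gives

$$
\frac J2\,P\{T<\infty\}\le\sum_{N=2^k}^{3\cdot2^k}P\{W_N\in V\}\le C2^k\omega^{-d}\delta^3 .
$$

Hence $P\{T<\infty\}\le C\omega^{-d}\delta=C\omega$. ∎

## 3. Almost Sure Convergence of Optimal Solutions and Stationary Points

We first characterize almost sure convergence for an arbitrary definable function of a sample mean. No continuity is required.

*Definition 9.* Let $\Delta:\mathbb R^d\times(0,1]\to[0,1]$ be definable, with $d\ge2$, and put

$$
A(\varepsilon,s)=\{w:\|w\|\le1/\varepsilon,\ \Delta(w,s)>\varepsilon\}.
$$

We say that $\Delta$ passes the *plane test* if, for all $\varepsilon\in(0,1)$, all $i<j$, and almost all $y$, the $(i,j)$-slice of $A(\varepsilon,s)$ over $y$ has area $o(s^2)$ as $s\downarrow0$.

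**Proposition 10.** *Let $\eta$ be centered, square integrable, and spread out, and put $\Delta_N=\Delta(W_N,s_N)$. If $\Delta$ passes the plane test, then $\Delta_N=O(N^{-\alpha})$ w.p.1 for some $\alpha>0$. Otherwise $\limsup\Delta_N>0$ w.p.1.*

*Proof.* Area is not a definable function of parameters, so we begin with a substitute. For a definable subset $D$ of a square of side $\lambda$, with vertical sections $D_x$, put

$$
m(u)=\operatorname{length}\{x:\operatorname{length}D_x\ge u\},\qquad a^*(D)=\sup_{u>0}u\,m(u).
$$

The members of a definable family of subsets of $\mathbb R$ consist of a bounded number of intervals and points. Hence $a^*$ is definable in families. We have $\operatorname{area}D=\int_0^\lambda m(u)\,du$ and $m(u)\le\min\{\lambda,a^*(D)/u\}$. Therefore

$$
a^*(D)\le\operatorname{area}D\le\beta\big(1+\log(\lambda^2/\beta)\big)\quad\text{whenever } a^*(D)\le\beta\le\lambda^2,\ \beta>0.\tag{6}
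$$

Let $b_{ij}(y,\varepsilon,s)$ be $s^{-2}$ times the value of $a^*$ on the $(i,j)$-slice of $A(\varepsilon,s)$ over $y$. By (D2), $b_{ij}$ has a limit in $[0,\infty]$ as $s\downarrow0$, and if that limit is zero it is approached at a polynomial rate. By (6), the slice thus has area $o(s^2)$ exactly when $b_{ij}\to0$.

Suppose that the test fails for some $\varepsilon,i,j$. The definable sets

$$
\{y:b_{ij}(y,\varepsilon,s)\ge1/r\text{ for all }s\le1/r\},\qquad r\in\mathbb N,
$$

cover a set of positive measure, so one of them has interior. By (6) and Lemma 7, $\Delta_N>\varepsilon$ infinitely often w.p.1.

Now suppose that the test is passed. Let $E^{ij}_\varepsilon$ be the set given by Lemma 1 for $b_{ij}(\cdot,\varepsilon,\cdot)$, and put

$$
\Sigma_\varepsilon=\bigcap_{i<j}\pi_{ij}^{-1}(E^{ij}_\varepsilon).
$$

This is a definable family. No projection of $\Sigma_\varepsilon$ onto $d-2$ coordinates has interior, so $\dim\Sigma_\varepsilon\le d-3$.

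Each $w\notin\Sigma_\varepsilon$ has $\pi_{ij}w\notin E^{ij}_\varepsilon$ for some pair $i<j$. By compactness, for every $\varepsilon$ there is $s_0\in(0,1]$ such that

$$
\min_{i<j}b_{ij}(\pi_{ij}w,\varepsilon,s)\le\varepsilon^{d-1}\qquad\text{for all } w\in\Gamma(\Sigma_\varepsilon,\varepsilon),\ s\le s_0.\tag{7}
$$

The supremum of such $s_0$ is a positive definable function of $\varepsilon$. By (D2), we may take $s_0=\varepsilon^L$ for all small $\varepsilon$, with a fixed integer $L\ge d+1$.

Put $\varepsilon_k=2^{-k/(2L)}$, so that $s_N\le\varepsilon_k^L$ for $N\in I_k$. By (6), (7), and Fubini's theorem,

$$
\operatorname{vol}\big(A(\varepsilon_k,s_N)\cap\Gamma(\Sigma_{\varepsilon_k},\varepsilon_k)\big)\le Ck\varepsilon_k/N,\qquad N\in I_k,
$$

for large $k$. Lemmas 6(a) and 8 now give $P\{\max_{N\in I_k}\Delta_N>\varepsilon_k\}\le Ck\varepsilon_k$. This is summable in $k$, so $\Delta_N=O(N^{-1/(2L)})$ w.p.1. ∎

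We now return to (2). Write $\operatorname{val}_N$, $\operatorname{Sol}_N$, and $\operatorname{KKT}_N$ for its optimal value, optimal set, and set of KKT points, with $\operatorname{val}_N=\infty$ if it is infeasible. The index $0$ refers to (1). Let $\mathcal S$ be the set of C-, M-, or S-stationary points of (1), and let $\bar z$ be a given point. Consider the four errors

$$
\begin{gathered}
d_H(Z_N,Z_0),\qquad |\operatorname{val}_N-\operatorname{val}_0|+\sup_{z\in\operatorname{Sol}_N}\operatorname{dist}(z,\operatorname{Sol}_0),\\
\sup_{z\in\operatorname{KKT}_N}\operatorname{dist}(z,\mathcal S),\qquad \operatorname{dist}(\bar z,\operatorname{KKT}_N).
\end{gathered}\tag{8}
$$

They correspond to Proposition 14 and Theorems 16, 17, and 20(a) of [4].

**Theorem 11.** *Let Assumption 3 hold and choose one of the errors in (8). Let $\Delta(w,s)$ be the same error, truncated at $1$, for the deterministic problem of the form (2) with data $\Psi_0+s\sum_iw_i\Psi_i$ and parameter $\tau(s)$.*

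*(i) The error tends to zero w.p.1 if and only if $\Delta$ passes the plane test. In particular, the answer is the same for all laws of $\eta$ allowed by Assumption 3.*

*(ii) If the test is passed, the error is $O(N^{-\alpha})$ w.p.1 for some $\alpha>0$. Otherwise it fails to tend to zero w.p.1.*

*(iii) If the $\Psi_i$ are polynomials with rational coefficients and $t_1,\bar z$ are rational, the test can be decided by an algorithm.*

*Proof.* Problem (2) is the stated deterministic problem at $(w,s)=(W_N,s_N)$. Each error has a first-order definition in terms of the data and their derivatives on the box, so $\Delta$ is definable. Parts (i) and (ii) follow from Proposition 10.

In case (iii), cylindrical algebraic decomposition computes semialgebraic descriptions of $\Delta$, of the lengths that define $a^*$, and hence of $b_{ij}$. The test says that $\{y:b_{ij}(y,\varepsilon,s)\not\to0\}$ has empty interior for all $\varepsilon,i,j$. This is a first-order sentence over the real field, which is decidable by the Tarski-Seidenberg theorem. ∎

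*Remark 12.* The test also identifies rates. For rational $\alpha>0$, the error is $o(N^{-\alpha})$ w.p.1 exactly when $\min\{1,s^{-2\alpha}\Delta\}$ passes it.

## 4. Almost Sure Convergence of Feasible Sets

In this section Assumption 4 is in force. We look for a condition on the expected data alone. For $\bar x\in Z_0$, put

$$
Y_{\varepsilon,s}=X_{\tau(s)}\cap\mathbb B(\bar x,\varepsilon),\qquad u_s(x)=-c(x)/s .
$$

The sampled equation in (3) reads $u_{s_N}(x)=W_N(x)$. Cohomology has integer coefficients.

*Definition 13.* For an open ball $Q\subset\mathbb R^\ell$, the *degree class*

$$
\deg(Q,\varepsilon,s)\in H^\ell\big(Y_{\varepsilon,s},\,Y_{\varepsilon,s}\setminus u_s^{-1}(Q)\big)
$$

is the pullback under $u_s$ of the standard generator of $H^\ell(\mathbb R^\ell,\mathbb R^\ell\setminus Q)$. A vector $w$ is *essential* at $\bar x$ if there is a ball $Q\ni w$ such that, for each $\varepsilon>0$, $\deg(Q,\varepsilon,s)\ne0$ for all small $s$. Let $\Sigma(\bar x)$ be the set of vectors that are not essential, and let

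$$
\chi(\bar x)=\ell-\dim\Sigma(\bar x).
$$

The *covering condition* holds at $\bar x$ if every $w\in\mathbb R^\ell$ is a limit of vectors $u_{s_j}(x_j)$ with $s_j\downarrow0$, $x_j\in X_{\tau(s_j)}$, and $x_j\to\bar x$.

**Lemma 14.** *(a) Let $\deg(Q,\varepsilon,s)\ne0$. Then every continuous map $p:Y_{\varepsilon,s}\to Q$ agrees with $u_s$ at some point. Moreover, $\deg(Q',\varepsilon,s)\ne0$ for every ball $Q'\subseteq Q$.*

*(b) The condition $\deg(\mathbb B^\circ(w,\delta),\varepsilon,s)\ne0$ is definable in $(w,\delta,\varepsilon,s)$. The set $\Sigma(\bar x)$ is closed and definable, and $\lambda\Sigma(\bar x)\subseteq\Sigma(\bar x)$ for $\lambda\ge1$.*

*(c) We have $\chi(\bar x)\ge1$ if and only if the covering condition holds at $\bar x$.*

*Proof.* (a) Fix $w\in Q$. Since $Q$ is convex, the linear homotopy from $u_s-w$ to $u_s-p$ has no zero outside $u_s^{-1}(Q)$. The degree class is therefore the pullback of the generator of $H^\ell(\mathbb R^\ell,\mathbb R^\ell\setminus\{0\})$ under $u_s-p$. It would vanish if $u_s-p$ had no zero. The second claim holds because restriction maps the class of $Q'$ to that of $Q$.

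(b) Apply (D4) to the pairs in Definition 13. Each cell is path connected, so over it the maps $(u_s-w)/\delta$ are homotopic as maps from one fixed pair to $(\mathbb R^\ell,\mathbb R^\ell\setminus\mathbb B^\circ(0,1))$. Vanishing of the class is thus constant on cells. It follows that $\Sigma(\bar x)$ is definable, and it is closed by definition.

For $\lambda\ge1$ we have $Y_{\varepsilon,s}\subseteq Y_{\varepsilon,\lambda s}$, and $\deg(Q/\lambda,\varepsilon,\lambda s)$ restricts to $\deg(Q,\varepsilon,s)$. Hence $w$ is essential whenever $\lambda w$ is.

(c) If covering fails, there are a ball $Q$ and $\varepsilon>0$ such that

$$
u_s(Y_{\varepsilon,s})\cap Q=\emptyset\quad\text{for all small }s.\tag{9}
$$

The classes of all balls inside $Q$ then vanish, and (a) gives $Q\subseteq\Sigma(\bar x)$.

Conversely, suppose that covering holds. Let $x(w,s)$ be a definable minimizer of $\|x-\bar x\|+\|u_s(x)-w\|$ over $X_{\tau(s)}$. By (D2), the minimum tends to zero for each $w$. By Lemma 1 and (D1), every nonempty open set contains a closed ball $D$ on which this convergence is uniform and on which $x(\cdot,s)$ is continuous for small $s$.

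Let $Q$ be the concentric open ball of half the radius. For each $\varepsilon$ and all small $s$, the map $x(\cdot,s)$ sends $D$ into $Y_{\varepsilon,s}$, and $u_s\circ x(\cdot,s)$ is linearly homotopic to the inclusion $(D,\partial D)\to(\mathbb R^\ell,\mathbb R^\ell\setminus Q)$. Thus $\deg(Q,\varepsilon,s)\ne0$. So $\Sigma(\bar x)$ has empty interior. ∎

**Proposition 15.** *Let $\nu$ be admissible. Suppose that its values at $x_1,\ldots,x_r\in Z_0$ have nonsingular joint covariance and that $\sum_i\chi(x_i)\ge3$. Then $\min_i\operatorname{dist}(x_i,Z_N)\to0$ w.p.1.*

*Proof.* Put $d=r\ell$ and $\Sigma=\prod_i\Sigma(x_i)$, so that $\dim\Sigma\le d-3$. Write $\deg_i$ for the degree class at $x_i$. Every $w=(w^1,\ldots,w^r)\in\Gamma(\Sigma,\omega)$ has an essential component. By compactness and Lemma 14(a), for each $\omega$ the following holds for all small $\delta>0$:

> For every $\varepsilon>0$ there is $s_0>0$ such that each $w\in\Gamma(\Sigma,\omega)$ has an index $i$ with $\deg_i(\mathbb B^\circ(w^i,\delta),\varepsilon,s)\ne0$ for all $s\le s_0$.

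This statement is definable. By (D2), for small $\omega$ we may take $\delta=\omega^a$ with a fixed positive integer $a$. Choose an integer $b$ with $b\gamma\ge a+1$ and put $\varepsilon=\omega^b$. By (D2) again, we may then take $s_0=\omega^L$ with a fixed $L\ge d+1$.

Let $\omega=2^{-k/(2L)}$ with $k$ large. By Lemma 8 and (5), outside an event of probability $C\omega$ two things hold for all $N\in I_k$. First, $(W_N(x_i))_{i\le r}\in\Gamma(\Sigma,\omega)$. Second, $\|W_N(x)-W_N(x_i)\|<\delta$ whenever $\|x-x_i\|\le\varepsilon$. Lemma 14(a) with $p=W_N(\cdot)$ then gives a point of $Z_N$ within $\varepsilon$ of some $x_i$. The exceptional probabilities are summable in $k$. ∎

The next proposition is the converse at isolated points.

**Proposition 16.** *Let $\ell\ge3$, and let $\bar x$ be an isolated point of $Z_0$ with $\chi(\bar x)\le2$. Then there are an admissible Gaussian noise and $\varepsilon>0$ such that $Z_N\cap\mathbb B(\bar x,\varepsilon)=\emptyset$ infinitely often w.p.1.*

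*Proof.* Fix $\varepsilon$ with $Z_0\cap\mathbb B(\bar x,\varepsilon)=\{\bar x\}$. For each ball $Q$, the set $Y_{\varepsilon,s}\cap u_s^{-1}(\operatorname{cl}Q)$ lies in any given neighborhood of $\bar x$ when $s$ is small. By excision, decreasing $\varepsilon$ does not affect the vanishing of the degree class for small $s$. Vanishing for a larger radius implies vanishing for $\varepsilon$ by restriction. With Lemma 14(b), this shows that

$$
Q\cap\Sigma(\bar x)\ne\emptyset\quad\Longrightarrow\quad\deg(Q,\varepsilon,s)=0\ \text{ for all small }s.\tag{10}
$$

*Step 1: coordinates.* Since $\dim\Sigma(\bar x)\ge\ell-2\ge1$, the directions of its nonzero points form a set of dimension at least $\ell-3$. Permute the equations and change a sign if necessary. By (D1) and the scaling property in Lemma 14(b), there are a compact cube $U\subset\mathbb R^{\ell-3}$, a continuous definable map $\psi:U\to\mathbb R^2$, and $\lambda_0\ge1$ such that

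$$
\lambda_0\,(1,\sigma,\psi(\sigma))\in\Sigma(\bar x)\qquad\text{for all }\sigma\in U .
$$

For $\ell=3$ the cube is a point. Let $Y$ be the set of $x\in\mathbb B(\bar x,\varepsilon)$ for which there are $\rho\in(0,1]$, $\sigma\in U$, and $v\in\mathbb R^2$ with

$$
x\in X_{\tau(\rho/(2\lambda_0))},\qquad -c(x)=\rho\,(1,\sigma,\psi(\sigma)+v).\tag{11}
$$

On $Y$, the quantities $\rho,\sigma,v$ are continuous definable functions of $x$. For $b=(\sigma,\delta,\rho)$, consider the compact pair

$$
F_b=\{x\in Y:\sigma(x)=\sigma,\ \rho(x)=\rho,\ \|v(x)\|\le\delta\},\qquad F_b'=\{x\in F_b:\|v(x)\|=\delta\}.
$$

Take a cylindrical decomposition, in the order $\sigma,\delta,\rho$, over whose cells this family is trivial. Over an open cell in $\sigma$, select the lowest band in $\delta>0$ and then the lowest band in $\rho>0$. After shrinking $U$, (D2) shows that the selected cell contains

$$
\Omega=\{(\sigma,\delta,\rho):\sigma\in U,\ 0<\delta\le\delta_0,\ 0<\rho\le\delta^L\}
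$$

for some $\delta_0\in(0,1)$ and some integer $L\ge1$. Identify all pairs over $\Omega$ with one pair $(F,F')$. The function $v/\delta$ then defines maps $\beta_b$ from $(F,F')$ to the unit disk and its boundary $S^1$. They depend continuously and definably on $b\in\Omega$.

*Step 2: each map $\beta_b|_{F'}$ extends to a map $F\to S^1$.* The set

$$
D=\{\lambda(1,\sigma,\psi(\sigma)+v):\lambda_0/2\le\lambda\le2\lambda_0,\ \sigma\in U,\ \|v\|\le\delta_0\}
$$

is a topological $\ell$-disk. Its interior contains a ball $Q$ that meets $\Sigma(\bar x)$. For small $s$, put $R=Y\cap u_s^{-1}(D)$ and $R'=Y\cap u_s^{-1}(\partial D)$. On $R$ we have $\rho\le2\lambda_0s$, so $R\subseteq Y_{\varepsilon,s}$. By (10) and restriction, $u_s$ pulls the generator of $H^\ell(D,\partial D)$ back to zero in $H^\ell(R,R')$.

Let $I$ be the $(\ell-2)$-dimensional box of parameters $b=(\sigma,\delta_0,\rho)$ with $\sigma\in U$ and $\lambda_0s/2\le\rho\le2\lambda_0s$. The trivialization identifies $(R,R')$ with $(I,\partial I)\times(F,F')$, and it identifies $u_s$ with $(b,y)\mapsto(b,\beta_b(y))$. This map of pairs is homotopic to $\operatorname{id}\times\beta_{b_0}$ for a fixed $b_0\in I$. By the suspension isomorphism, $\beta_{b_0}$ pulls the generator of the disk back to zero in $H^2(F,F')$.

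That pullback is the coboundary of the class of $\beta_{b_0}|_{F'}$ in $H^1(F')$. So this class comes from $H^1(F)$. On finite complexes, $H^1$ classifies maps to $S^1$ up to homotopy. By the homotopy extension property, $\beta_{b_0}|_{F'}$ extends over $F$. Since $\Omega$ is path connected, the same holds for every $b\in\Omega$.

*Step 3: the noise.* Let $\Omega_1=\{(\sigma,\delta,\delta^L):\sigma\in U,\ 0<\delta\le\delta_0\}$ and fix $b_1\in\Omega_1$. The extension for $b_1$ can be made definable. To see this, approximate it within $1/4$ by a polynomial map $\Pi$, and extend $\beta_{b_1}-\Pi$ from $F'$ to a continuous definable map of norm at most $1/4$. Then add $\Pi$ and normalize.

Choose a definable contraction $q_\lambda$ of $\Omega_1$ with $q_0\equiv b_1$ and $q_1=\operatorname{id}$. For $b\in\Omega_1$, use the chosen extension on $F\times\{0\}$ and the map $(y,\lambda)\mapsto\beta_{q_\lambda(b)}(y)$ on $F'\times[0,1]$. Composing with the retraction in (D4) and restricting to $F\times\{1\}$ extends $\beta_b|_{F'}$, continuously and definably in $b$.

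These extensions define a map to $S^1$ on the part of

$$
T=\{x\in Y:\rho(x)\le\delta_0^L,\ \|v(x)\|\le1\}
$$

where $\|v\|\le\rho^{1/L}$. Continuing it by $v/\|v\|$, we get a continuous definable map $\Theta:T\to S^1$ that equals $v/\|v\|$ wherever $\|v\|\ge\rho^{1/L}$. In both regions,

$$
\|v+K\rho^{1/L}\Theta\|\ge\rho^{1/L}\qquad\text{for all }K\ge2 .\tag{12}
$$

The set $T\cup\{\bar x\}$ is compact, because $\rho(x)\to0$ in $T$ forces $x\to\bar x$. Put $\phi=(0,\rho^{1/L}\Theta)\in\mathbb R^{\ell-2}\times\mathbb R^2$ on $T$, and $\phi(\bar x)=0$. By (D3), $\phi$ is Hölder continuous. Extend its last two components to bounded Hölder functions on the whole space, and keep the others zero. Define

$$
\nu(x,\xi)=\xi'-\xi''\phi(x)+\operatorname{dist}\big(x,\mathbb B(\bar x,\varepsilon)\big)\sum_{|a|\le2}\zeta_ax^a,
$$

where $a$ is a multi-index and $\xi'\in\mathbb R^\ell$, $\xi''\in\mathbb R$, $\zeta_a\in\mathbb R^\ell$ are independent and standard normal. Quadratic polynomials interpolate arbitrary values at three distinct points, so $\nu$ is admissible.

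*Step 4: infeasibility.* Let $W_N',W_N''$ be the normalized sums of $\xi',\xi''$, and write $s=s_N$. Consider the event that

$$
\begin{gathered}
W_N'=\lambda(1,\sigma,\psi(\sigma)+v_0),\qquad 6\lambda_0\le W_N''\le7\lambda_0,\\
2\lambda_0\le\lambda\le3\lambda_0,\qquad \sigma\in U,\qquad \|v_0\|<(\lambda s)^{1/L}.
\end{gathered}
$$

Its slices in the last two coordinates of $W'_N$ are disks of radius at least $s$, over a fixed open set of the other coordinates. By Lemma 7, it occurs infinitely often w.p.1.

Suppose that it occurs for a large $N$ and that $x\in Z_N\cap\mathbb B(\bar x,\varepsilon)$. Then $-c(x)=s(W_N'-W_N''\phi(x))$. Since $\lambda\ge2\lambda_0$, (11) holds with $\rho=\lambda s$, and

$$
(0,v(x))+(W_N''/\lambda)\,\phi(x)=(0,v_0).
$$

As $c(x)=O(s)$, the point $x$ is close to $\bar x$, and so $\phi(x)$ and $v(x)$ are small. Thus $x\in T$. Now (12) with $K=W_N''/\lambda$ gives $\|v_0\|\ge(\lambda s)^{1/L}$, a contradiction. ∎

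**Theorem 17.** *Let Assumption 4 hold for the slack form (3), and consider the condition*

$$
\chi(x)\ge1\ \text{ for all }x\in Z_0,\qquad \chi(x)\ge3\ \text{ for all isolated }x\in Z_0.\tag{13}
$$

*(i) For each admissible noise, $Z_N\to Z_0$ in probability if and only if $\chi\ge1$ on $Z_0$, that is, if and only if the covering condition holds on $Z_0$.*

*(ii) If (13) holds, then $Z_N\to Z_0$ w.p.1 for every admissible noise.*

*(iii) If $\ell\ge3$ and (13) fails, then for some admissible noise the convergence fails w.p.1.*

*Proof.* By (4) and compactness, it suffices to study $\operatorname{dist}(\bar x,Z_N)$ for each fixed $\bar x\in Z_0$.

(i) Let $\chi(\bar x)\ge1$ and $\omega>0$. The set $\Sigma(\bar x)$ is closed and null. By the central limit theorem, some compact set $K$ disjoint from it contains $W_N(\bar x)$ with probability at least $1-\omega$ for large $N$. By compactness there is $\delta>0$ such that, for each $\varepsilon$, $\deg(\mathbb B^\circ(w,\delta),\varepsilon,s)\ne0$ for all $w\in K$ and all small $s$. Lemma 14(a) and (5) give

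$$
\limsup_NP\{\operatorname{dist}(\bar x,Z_N)>\varepsilon\}\le\omega+C\varepsilon^\gamma/\delta .
$$

The left side is nonincreasing in $\varepsilon$. Letting $\varepsilon\downarrow0$ and then $\omega\downarrow0$ shows that it is zero.

If $\chi(\bar x)=0$, then (9) holds for some $Q$ and all small $\varepsilon$. The probability that $W_N(\bar x)$ lies in the concentric ball of half the radius has a positive limit. By (5), for small $\varepsilon$ the probability that $W_N(Y_{\varepsilon,s_N})\subseteq Q$ stays bounded away from zero. On that event, $Z_N\cap\mathbb B(\bar x,\varepsilon)=\emptyset$.

(ii) At an isolated point, apply Proposition 15 with $r=1$. At a nonisolated point, apply it with $r=3$ to triples from Definition 5 that approach the point.

(iii) If the second part of (13) fails, use Proposition 16. If the first part fails, take any admissible noise, such as a quadratic polynomial with independent standard normal coefficients. By the proof of (i), $Z_N$ misses a fixed ball around a point of $Z_0$ infinitely often with positive probability. The Hewitt-Savage law makes this probability one. ∎

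*Remark 18.* Under MPCC-MFCQ, the implicit function theorem and a step along the Mangasarian-Fromovitz direction give a continuous map $u\mapsto x(u)\in X_0$ near $0$ with $c(x(u))=u$ and $x(0)=\bar x$. As in Lemma 14(c), this implies $\Sigma(\bar x)=\emptyset$. So (13) is weaker than MPCC-MFCQ, and hence weaker than the MPCC-LICQ used in [4, Proposition 14]. Unlike those conditions, it relies on the nondegeneracy of the noise.

If $\hat f^N$ converges uniformly w.p.1 to a continuous function, then (ii) gives almost sure convergence of optimal values and solutions by the usual compactness argument. The noise in (iii) need only be Hölder continuous, and it may depend on the slack variables. When only $h$ is random, there are no slack variables.

## 5. Almost Sure Convergence under Smooth Noise

By Theorem 17, the two modes of convergence can differ for an admissible noise only at isolated feasible points. At those points a smooth noise can be replaced by a Taylor polynomial. The resulting criterion concerns one given noise, so it applies directly to (1) and (2).

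**Theorem 19.** *Let Assumption 4 hold. There is an integer $q$, depending only on $c$, $\{X_t\}$, and $\tau$, with the following property. Let $\nu$ be admissible, and suppose that near each isolated point $\bar x$ of $Z_0$,*

$$
\Big\|\nu(x,\xi)-\sum_{i=1}^d\eta_i(\xi)\phi_i(x)\Big\|\le\kappa_1(\xi)\|x-\bar x\|^q ,\tag{14}
$$

*where the $\phi_i$ are polynomial maps, $d\ge2$, $\mathbb E\kappa_1<\infty$, and $\eta$ is centered, square integrable, and spread out. Let $\Delta^{\bar x}(w,s)$ be the distance, truncated at $1$, from $\bar x$ to the solution set of*

$$
c(x)+s\sum_iw_i\phi_i(x)=0,\qquad x\in X_{\tau(s)} .\tag{15}
$$

*Then $Z_N\to Z_0$ w.p.1 if and only if the covering condition holds on $Z_0$ and $\Delta^{\bar x}$ passes the plane test at every isolated point $\bar x$.*

*Proof.* By Theorem 17(i), covering is necessary. By the proof of Theorem 17(ii), covering gives almost sure convergence at all nonisolated points. There are finitely many isolated points. Fix one of them, together with a small ball $\mathbb B(\bar x,\varepsilon)$ that isolates it, and let $W_N$ be the normalized sum of $\eta$.

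We show that w.p.1, for all large $N$, the sampled system (3) is solvable in this ball exactly when (15) at $(W_N,s_N)$ is. Solutions of either system in the ball tend to $\bar x$, so Proposition 10 then finishes the proof.

By (D3), $\|x-\bar x\|^a\le C(\|c(x)\|+t)$ on $X_t\cap\mathbb B(\bar x,\varepsilon)$, with an exponent $a$ that does not depend on the noise. Put $\beta=\min\{1,2\theta\}/(2a)$ and require $q>5/\beta$. Write $s=s_N$. With probability one, for large $N$ we have $\|W_N\|\le\log N$, and the average of the remainder in (14) has norm at most $C\|x-\bar x\|^q$. A solution of either system in the ball therefore satisfies

$$
\|x-\bar x\|^a\le C\big(s\log N+t_N+\|x-\bar x\|^q\big).
$$

Since $q>a$, it lies in $Y_s=X_{\tau(s)}\cap\mathbb B(\bar x,s^\beta)$ for large $N$.

The vectors $\phi_i(\bar x)$ span $\mathbb R^\ell$, because the covariance at $\bar x$ is nonsingular. After reordering, $M(x)=[\phi_1(x),\ldots,\phi_\ell(x)]$ is invertible near $\bar x$. Split $w=(w',w'')\in\mathbb R^\ell\times\mathbb R^{d-\ell}$ and define on $Y_s$

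$$
\Phi_{w'',s}(x)=-M(x)^{-1}\Big(c(x)/s+\sum_{i>\ell}w_i\phi_i(x)\Big).
$$

At $w=W_N$, system (15) reads $\Phi_{w'',s}(x)=w'$. The sampled system reads $\Phi_{w'',s}(x)=w'+p(x)$, where $p$ is continuous and $\|p\|\le Cs^4\le s^3$.

Choose a definable right inverse $\iota$ of $\Phi_{w'',s}$ on its image, uniformly in $(w'',s)$. Let $E_{w'',s}$ be the closure of the set formed by the boundary of the image and the discontinuities of $\iota$. By (D1), this is a definable family of sets of dimension less than $\ell$.

Suppose that $\mathbb B(w',s^3)$ misses $E_{w'',s}$. If this ball lies outside the image, neither system is solvable. Otherwise it lies inside the image, and $\iota$ is continuous on it. Then $\iota(w')$ solves (15). By Brouwer's theorem, $v\mapsto w'+p(\iota(v))$ has a fixed point $v$ in the ball, and $\iota(v)$ solves the sampled system.

By (D5), the remaining vectors $w$ with $\|w\|\le\log N$ form a set of volume at most $CN^{-3/2}(\log N)^d$. By Lemma 6(a) and the Borel-Cantelli lemma, $W_N$ falls in this set only finitely often w.p.1. ∎

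## 6. Examples

Bars denote sample means, and $s=N^{-1/2}$.

*Example 1 (convergence in probability is too weak).* Let $\xi$ be standard normal in $\mathbb R^3$. On $[-2,2]^4$ consider

$$
\begin{aligned}
\min\quad&z_1+z_2+z_4\\
\text{s.t.}\quad&\mathbb E[\xi_1-z_1-z_2]\le0,\qquad -z_2-z_4\le z_3\le z_1+z_4,\\
&\mathbb E[z_3+\xi_2+\xi_3(z_1-z_2)]=0,\\
&0\le z_1\perp z_2\ge0,\qquad 0\le z_4\perp1-z_4\ge0 .
\end{aligned}\tag{16}
$$

Its unique solution is $0$. Let $t_N=N^{-\theta}$. We show that the optimal solutions of (2) converge to $0$ in probability for every $\theta$, but almost surely only for $\theta<3/2$.

Eliminating $z_3$ turns its constraints into

$$
\bar\xi_3(z_1-z_2)-z_2-z_4\le-\bar\xi_2\le\bar\xi_3(z_1-z_2)+z_1+z_4 .\tag{17}
$$

Put $r=s\log N$. With probability one, all $|\bar\xi_i|\le r/2$ for large $N$. By symmetry, assume $\bar\xi_2\le0$, and take $z_1=r$, $z_2=\min\{t_N/r,r^2\}$, and $z_4=0$. This point is feasible if $|\bar\xi_2|\ge r^2$, an event whose probability tends to one. It is also feasible if $t_N\ge r^3$, which holds for large $N$ when $\theta<3/2$. In either case the optimal solutions have norm $O(r)$.

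Now let $\theta\ge3/2$. By Lemma 7, the event

$$
\bar\xi_1,\bar\xi_3\in[4s,5s],\qquad |\bar\xi_2|\le s^2
$$

occurs infinitely often w.p.1. On it, consider a feasible point with $z_4\le1/2$, so that $z_4\le2s^3$. If $z_1\ge z_2$, then $z_1\ge2s$ and $z_2\le s^2/2$. The left side of (17) is then at least $7.5s^2-4s^3>s^2$, which is impossible. The case $z_2\ge z_1$ is symmetric. Hence every feasible point has $z_4\ge1-2t_N$. The choice $(z_1,z_2,z_4)=(r,0,1)$ is feasible, so along these sample sizes the optimal solutions converge to the nonoptimal point $(0,0,0,1)$.

*Example 2 (stability and summability are too strong).* Let $\ell\ge3$ be odd, let $x=(y,r)\in\mathbb R^{\ell-1}\times\mathbb R$, and put

$$
X_t=[-1,1]^\ell,\qquad c(x)=(2ry,\ r^2-\|y\|^2).
$$

Since $\|c(x)\|=\|x\|^2$, we have $Z_0=\{0\}$. For $u=(u',u_\ell)$ off the nonpositive last axis, the formulas $r=\sqrt{(\|u\|+u_\ell)/2}$ and $y=u'/(2r)$ give a continuous right inverse of $c$. Thus $\Sigma(0)$ lies in a ray, and $\chi(0)\ge\ell-1$.

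For $\ell=5$, Theorem 17 gives almost sure convergence for every admissible noise. Yet the system is unstable. If $J$ is skew-symmetric and orthogonal, then

$$
\|2ry+\varepsilon Jy\|^2=(4r^2+\varepsilon^2)\|y\|^2,
$$

so $c(x)+\varepsilon(Jy,1)$ has no zero for any $\varepsilon>0$. No argument that uses only the uniform convergence of the data and their derivatives can prove convergence here.

Next take the affine noise $\nu=(\xi'+\xi''Jy,\ \xi_\ell)$ with independent standard normal coefficients. A solution satisfies $\|y\|^2\ge\bar\xi_\ell$ and $\|\bar\xi'\|\ge|\bar\xi''|\,\|y\|$. So there is none when $\bar\xi'',\bar\xi_\ell\in[s,2s]$ and $\|\bar\xi'\|<s^{3/2}$.

For $\ell=5$ this event has probability of order $1/N$. The failure probabilities are thus not summable, although failure occurs only finitely often. For $\ell=3$ the event occurs infinitely often by Lemma 7, although $\chi(0)\ge2$. The number three in (13) therefore cannot be lowered, even for affine noise.

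*Example 3 (the threshold in the plane test).* In (16), replace the equality by

$$
\mathbb E[z_3+\xi_2+z_1^j-z_2^j]=0
$$

with an integer $j\ge2$, and take $t_N=0$. For large $N$, a feasible point with $z_4=0$ exists exactly when $|\bar\xi_2|\ge\max\{\bar\xi_1,0\}^j$. In that case there is one of norm $|\bar\xi_2|^{1/j}$.

For the second error in (8) and small $s$, the set $A(\varepsilon,s)$ is therefore the part of a fixed disk where $w_1>0$ and $|w_2|<s^{j-1}w_1^j$. Its area is of order $s^{j-1}$. By Theorem 11, the optimal solutions converge almost surely if and only if $j\ge4$.

If $\xi_2$ is replaced by an independent random sign, then $\bar\xi_2=0<\bar\xi_1$ infinitely often w.p.1, and convergence fails for every $j$. So the spread-out hypothesis cannot be dropped from Theorem 11.

## 7. Conclusion

For analytic SMPCCs on a compact box with power-law regularization, we have characterized almost sure convergence of the SAA scheme in three settings. For finite-dimensional analytic noise with a spread-out law, the plane test settles the convergence of feasible sets, optimal solutions, and KKT points. For admissible Hölder noise, condition (13) suffices for convergence of the feasible sets, and for at least three random equations in slack form it is the weakest condition that does. For a given admissible noise that is smooth and has spread-out Taylor coefficients, the covering condition and the plane test together are necessary and sufficient. We have not proved the necessity of (13) for one or two random equations, and we have no analogue of the plane test for lattice distributions.
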